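# Minimax Dataset Alignment: The Price of Decoupling Geometry from Sampling Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two datasets that describe the same low-dimensional structure are rarely sampled from it in the same way. Density-reweighted entropic optimal transport was recently proposed to keep this mismatch out of their alignment. We determine how accurately any method can align such datasets, and how much accuracy the mismatch must cost. Samples of sizes $m\le n$ are drawn from two copies of an unknown $d$-dimensional $C^\beta$ manifold, related by an unknown translation, rigid motion, or other finite-dimensional deformation. If the densities are only bounded above and below, the minimax alignment error is $n^{-\beta/d}m^{-1/d}$, up to a factor $n^{o(1)}$. This is polynomially smaller than the error with which either manifold can be estimated. If the densities agree, the rate is $n^{-\beta/d}m^{-1/\min(d,2)}$. We also find the exponents between these extremes, as a function of the smoothness of the density ratio. A polynomial-time estimator attains all these rates up to logarithms. Finally, under arbitrary mismatch, no coupling obtained by reweighting each dataset separately attains the optimal rate through its mean displacement.

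## 1 Introduction

Combining two datasets begins with deciding which observations correspond. Two batches of cells may trace the same biological process up to a systematic distortion, and two range scans may cover the same surface in different coordinate frames. Typically no point is observed twice, and the two samples concentrate on different parts of the shared structure. The correspondence must then be inferred from shape.

Entropic optimal transport (EOT) [2] matches distributions, so it is misled by differences in sampling. Li, Kluger and Landa [1] proposed a remedy. Given $\mathbf X=\{x_i\}_{i=1}^m$, $\mathbf Y=\{y_j\}_{j=1}^n$ and density estimates $\hat f_i,\hat g_j$, they compute an entropic coupling with marginals proportional to $\hat f_i^{-\theta}$ and $\hat g_j^{-\theta}$. For $\theta=1$ its limit depends only on the two manifolds. With kernel density estimates and intrinsic dimension $d$, they prove entrywise convergence to this limit at rate $(\log m/m)^{1/(d+2)}$.

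Their main experiment tests the property that motivates the method. Two translated copies of a manifold are sampled with opposing densities, and each method is scored on whether it finds the true neighbors. Convergence of the plan leaves the questions behind this experiment open. How accurately can the true correspondence be recovered? How much does density mismatch cost? Is reweighting enough to reach the limit?

**Our Contribution.** We answer these questions for noiseless samples and finite-dimensional families of deformations.

**The minimax rate of alignment.** Let the manifold be $C^\beta$, and let the ratio of the two densities at corresponding points be $C^s$, with $0\le s\le\beta-1$. The densities themselves need no smoothness. With $\bar s=\min(s,1)$, we prove that the minimax error is, up to $n^{o(1)}$,

$$
r_s=\underbrace{n^{-\beta/d}\,m^{-1/\min(d,2)}}_{\text{rate for matched densities}}\ \cdot\ \underbrace{\max\{1,\;m\,n^{-2s/d}\}^{\frac{(d-2)_+}{2d+4\bar s}}}_{\text{price of mismatch}} .
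\tag{1}
$$

Thus mismatch does not affect the exponent for curves and surfaces. From dimension three on, it has a polynomial price exactly when $m$ is polynomially larger than $n^{2s/d}$. Algorithm 1 attains (1) by using only pairs of points that are much closer than the pilot bandwidth (Theorems 3.2 and 3.3).

**A barrier for separate reweighting.** Under arbitrary mismatch, the translation fitted to a separately reweighted coupling has worst-case error at least $m^{-\beta/d-o(1)}$, whatever density estimator is used (Theorem 3.4). The optimal error is smaller by the factor $m^{1/d}(n/m)^{\beta/d}$.

> **Algorithm 1: Close-pair alignment**
>
> **Input:** datasets $\mathbf X,\mathbf Y$; deformations $\Phi_\eta$, $\eta\in H$; a grid $H_n\subset H$; scales $\ell<h$. The cutoff $\varphi$, the smoother $\mathsf S$ and the residual map $R$ are given in Definition 3.1.
>
> 1. **Fit the geometry.** Construct $R$ from the first half of $\mathbf Y$.
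> 2. **Align coarsely.** Let $\eta_0$ minimize $\max_{i\le m/2}|R(\Phi_\eta x_i)|$ over $H_n$.
> 3. **Pool the remaining data.** Draw independent labels $A_k\sim\mathrm{Bernoulli}(q)$ for $k\le n/2$, where $q=m/(2n)$. If $A_k=1$, take the next unused $x\in\mathbf X$ and set $z_k(\eta)=\Phi_\eta x$. Otherwise take the next unused $y\in\mathbf Y$ and set $z_k(\eta)=y$.
> 4. **Estimate the mismatch.** Let $\hat\pi=\mathsf SA$, computed with design $(z_k(\eta_0))$. For matched densities use $\hat\pi\equiv q$. Set $\zeta_k(\eta)=A_k-\hat\pi(z_k(\eta))$.
> 5. **Refine.** Put $V_\eta=(\partial_\eta\Phi_\eta)\circ\Phi_\eta^{-1}$. With all $z_k,\zeta_k$ evaluated at $\eta$, define
> $$\Psi(\eta)=\frac1{mn\ell^d}\sum_{i\ne j}\varphi\Big(\frac{z_j-z_i}{\ell}\Big)\,V_{\eta_0}(z_i)^\top\big[R(z_j)-R(z_i)\big]\,(\zeta_j-\zeta_i).$$
> Return a minimizer $\hat\eta$ of $|\Psi|$ over $H_n\cap B(\eta_0,h^\beta\log n)$.
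>
> If a step is undefined, return a fixed element of $H$.

## 2 Related Work

**Density Reweighting and Manifold Estimation.** The method of [1] carries the density normalization of diffusion maps [3] over to EOT. Delyon and Portier [4] showed that weighting by an estimated density can integrate smooth functions faster than $n^{-1/2}$. For integer $\beta$, Aamari and Levrard [5] proved that the minimax rate for estimating a manifold is $n^{-\beta/d}$ up to logarithms. Divol [6] obtained the same rate for its uniform measure in Wasserstein distance. Fitting $\mathbf X$ to an optimally estimated manifold gives alignment error $n^{-\beta/d}$ up to logarithms. This is the best guarantee we know how to extract from earlier work under arbitrary mismatch. Steps 1 and 2, which use local polynomials as in [5], achieve it.

**Point Cloud Registration.** Step 5 is related to the iterative closest point method [7], its point-to-plane form [8], and variants that discard distant pairs [9]. Goyens, Cartis and Chrétien [10] register samples through fitted algebraic varieties. We know of no earlier minimax rate for registering independent samples from an unknown manifold.

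**Regression under Rough Design.** Our methods are closest to work in noisy regression. Close pairs were used by Robins, Li, Tchetgen and van der Vaart [11]. Gao and Han [12] used them to obtain near-minimax rates for the difference of two regression functions, including at small noise, for smoothness at most one. Dobriban, Mukherjee, Robins and Wang [13] and Aronow and Lopatto [14] combined close pairs with polynomial fitting at a second scale to estimate a noise variance. Our estimator uses this two-scale idea, together with Robinson's device of multiplying two residuals [15].

Our lower bound shares its architecture with [14]: sparse cells, cardinal polynomials built from linear factors, their representation by products of bounded functions, and moment matching through a random density. In [14] the likelihood is polynomial in the unknown function. Here the observations are exact, so an entire Gaussian likelihood ratio must be reproduced, under a smoothness constraint on the density ratio. We do this with an exponential in a convolution algebra.

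## 3 Close-Pair Alignment and Theoretical Guarantees

Fix integers $1\le d<D$ and constants $\beta\ge2$, $\gamma\in(0,1]$ and $L\ge1$. Throughout, $n^\gamma\le m\le n$. For $t>0$, the class $C^t$ consists of functions with bounded derivatives up to order $k=\lceil t\rceil-1$, those of order $k$ being $(t-k)$-Hölder. The class $C^0$ consists of bounded measurable functions. Balls are closed.

Let $H$ be a compact convex subset of a Euclidean space. Let $\{\Phi_\eta\}_{\eta\in H}$ be a known family of diffeomorphisms of $\mathbb R^D$ such that $\Phi_\eta(x)$ and $\Phi_\eta^{-1}(x)$ are twice continuously differentiable in $(\eta,x)$. The two datasets are independent. For an unknown $\eta^*\in H$, the points $\Phi_{\eta^*}x_i$ and $y_j$ are i.i.d. with densities $\mu$ and $\nu$, respectively, relative to volume on an unknown manifold $\mathcal M$.

**Assumption 1.** $\mathcal M\subset B(0,L)$ is a compact $d$-dimensional submanifold without boundary. For each $z\in\mathcal M$, it coincides in $B(z,1/L)$ with the graph, over its tangent plane at $z$, of a function with $C^\beta$ norm at most $L$. Moreover $1/L\le\mu,\nu\le L$.

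**Assumption 2.** For every $\eta\in H$,
$$\sup_{z\in\mathcal M}\operatorname{dist}(\Phi_\eta\Phi_{\eta^*}^{-1}z,\mathcal M)\ge|\eta-\eta^*|/L .$$

Assumption 2 says that geometry identifies the deformation. It is automatic for translations $\Phi_\eta x=x+\eta$, as one sees from the extreme point of $\mathcal M$ in the direction $\eta-\eta^*$. For rigid or affine maps it excludes symmetries of $\mathcal M$.

**Assumption 3.** $\log(\mu/\nu)$ is the restriction of a function with $C^s(\mathbb R^D)$ norm at most $L$, where $0\le s\le\beta-1$. We also allow $s=\infty$, which by convention means $\mu=\nu$.

For $s=0$ this adds nothing to Assumption 1. The limit $\beta-1$ is the regularity of the volume element. Let $\mathcal P_s$ be the class of $(\mathcal M,\mu,\nu,\eta^*)$ satisfying the three assumptions.

To tune the algorithm, set

$$
T=\begin{cases}m^{1/d},&d\le2,\\ \max\{1,mn^{-2s/d}\}^{1/(d+2\bar s)},&d\ge3.\end{cases}
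$$

Then $1\le T\le m^{1/d}$, and

$$
r_s=n^{-\beta/d}m^{-1/2}T^{d/2-1}\ \ge\ n^{-(\beta+s)/d}\,T^{-1-\bar s},
\tag{2}
$$

with equality when $d\ge3$ and $T>1$. Take $h=(\log^2n/n)^{1/d}$ and $\ell=\rho h$, where $\rho$ is the point of $[m^{-1/d}\log^4n,\ 1/\log n]$ nearest to $1/T$. Let $H_n$ be an $n^{-\beta-1}$-net of $H$ of polynomial size.

**Definition 3.1.** Fix a smooth $\varphi:\mathbb R^D\to[0,1]$ equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Fix $\Lambda=\Lambda(d,\beta)\ge10$ with the following property: for every polynomial $p$ of degree $<\beta$ on $\mathbb R^d$, the bound $|p|\ge\frac12\max_{B(0,\Lambda/2)}|p|$ holds on some ball of radius $2$ centered in $B(0,\Lambda/2)$. Such a $\Lambda$ exists by scaling and equivalence of norms.

Let $\{c_a\}$ be a maximal $h$-separated subset of the first half $\mathbf Y'$ of $\mathbf Y$. On $\mathcal U=\bigcup_aB(c_a,3h)$, let $\chi_a$ be the partition of unity proportional to $\varphi((\cdot-c_a)/(3h))$. Let $P_a$ be a rank-$d$ orthogonal projection minimizing
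$$\sum_{a':\,|c_{a'}-c_a|\le\Lambda h}|(I-P_a)(c_{a'}-c_a)|^2 .$$

Given a design $(z_k)$ and responses $w=(w_k)$, let $p_a$ be the least-squares polynomial of degree $<\beta$ in the variable $P_a(z-c_a)/h$, with weights $\varphi((z_k-c_a)/(\Lambda h))$. Define
$$(\mathsf Sw)(z)=\sum_a\chi_a(z)p_a(z)=:\sum_kl_k(z)w_k .$$
The *residual map* is $R=\mathrm{id}-\mathsf S\,\mathrm{id}$, computed coordinatewise with design $\mathbf Y'$. Outside $\mathcal U$ we set $|R|=\infty$.

For fixed model parameters, Algorithm 1 takes polynomially many arithmetic operations and evaluations of $\Phi$ and $V$. Its guarantee is proved in Appendix A.2.

**Theorem 3.2.** *Let $s\in[0,\beta-1]\cup\{\infty\}$. There are constants $c,C>0$ such that, for all large $n$ and uniformly over $\mathcal P_s$, with probability at least $1-e^{-c\log^2n}$,*
$$
|\hat\eta-\eta^*|+\max_{i\le m}|\Phi_{\hat\eta}x_i-\Phi_{\eta^*}x_i|\le r_s\log^Cn .
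$$

The rate has a simple explanation. The fitted manifold has error $h^\beta$, but this error changes by only $h^\beta\rho$ between points at distance $\rho h$. Up to logarithms, the datasets contain $m\rho^d$ such cross pairs, and averaging them leaves a fluctuation $h^\beta\rho\,(m\rho^d)^{-1/2}$. Mismatch gives the pairs a preferred orientation, which after Step 4 causes a bias $h^{\beta+s}\rho^{1+\bar s}$. For $d\le2$, decreasing $\rho$ does not increase the fluctuation, so the bias can be removed at no cost. For $d\ge3$ the two terms compete.

The next theorem, proved in Appendix A.4, shows that no estimator improves on this trade-off. Call the family *nondegenerate* if there is an interior point $\eta^\circ$ of $H$ such that:

- $\Phi_{\eta^\circ+t\eta'}=\mathrm{id}+tv$ for small $t$, for some vector $\eta'$ and unit vector $v$;
- some smooth compact boundaryless $d$-manifold $\mathcal M_0$ satisfies Assumption 2 at $\eta^*=\eta^\circ$, with some constant.

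Translations are nondegenerate, with any $\mathcal M_0$.

**Theorem 3.3.** *Let the family be nondegenerate, let $L$ be sufficiently large, and let $s\in[0,\beta-1]\cup\{\infty\}$. For every $\epsilon>0$,*
$$
\inf_{\hat\eta}\ \sup_{\mathcal P_s}\ \mathbb P\big(|\hat\eta-\eta^*|\ge n^{-\epsilon}r_s\big)\ge\tfrac12-o(1).
$$
*Consequently $\inf_{\hat\eta}\sup_{\mathcal P_s}\mathbb E|\hat\eta-\eta^*|=r_s\,n^{o(1)}$.*

We now return to reweighted transport. The least-squares translation fitted to a coupling $\Gamma$ of total mass one is its mean displacement $\sum_{ij}\Gamma_{ij}(y_j-x_i)$. If each marginal is computed from its own dataset, this is a difference $F(\mathbf Y)-G(\mathbf X)$ of weighted centroids. The coupling of [1] has this form for every $\theta$, every entropic regularization and every density estimator applied separately to the two datasets. The following bound is proved in Appendix A.5.

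**Theorem 3.4.** *Consider translations with $H=B(0,1)$, and let $L$ be sufficiently large. For every $\epsilon>0$ and all large $n$, any measurable maps $F,G$ with values in $B(0,L+1)$ satisfy*
$$
\sup_{\mathcal P_0}\ \mathbb E\,|F(\mathbf Y)-G(\mathbf X)-\eta^*|\ge m^{-\beta/d-\epsilon}.
$$

Since $r_0=n^{-\beta/d}m^{-1/d}$, separate reweighting loses a power of the sample size in every dimension, even when $m=n$. Finally, the accuracy in Theorem 3.2 suffices to recover individual neighbors, as shown in Appendix A.6.

**Corollary 3.5.** *Fix $k$. For each observation, compare its set of $k$ nearest neighbors in the other dataset after mapping $\mathbf X$ by $\Phi_{\hat\eta}$ and by $\Phi_{\eta^*}$. Uniformly over $\mathcal P_s$, the two sets differ with probability at most $n^{1/d}r_s\log^Cn$. If $\beta\ge d+1$, all $m+n$ neighbor sets are correct with probability tending to one, even for $s=0$.*

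## 4 Examples and Limitations

Take $m=n$. Two $C^2$ curves can be aligned with error $n^{-3+o(1)}$, and two $C^2$ surfaces with error $n^{-3/2+o(1)}$, for any densities bounded above and below. The curves and surfaces themselves can be learned only at rates $n^{-2}$ and $n^{-1}$ [5]. For $d\ge3$ and $s$ as in Assumption 3, the minimax error is $n^{-a+o(1)}$ with the following exponents.

| Density ratio | Exponent $a$ |
|---|---|
| only bounded ($s=0$) | $\frac{\beta+1}{d}$ |
| $0\le s\le1$ | $\frac{\beta-1}{d}+\frac{2(1+s)}{d+2s}$ |
| $1\le s\le d/2$ | $\frac{\beta+s}{d}+\frac{2(d-2s)}{d(d+2)}$ |
| $s\ge d/2$, or $\mu=\nu$ | $\frac\beta d+\frac12$ |

Like the theorems of [1], ours concern noiseless samples on manifolds without boundary. Unlike those theorems, ours require a known deformation family, which is what defines a true correspondence. The tuning uses $d$, $\beta$ and $s$. The price of mismatch and Theorem 3.4 are established using irregular densities, and may be smaller if each density is itself smooth, as assumed in [1]. We do not determine the factor $n^{o(1)}$.

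## Appendix A: Proofs and Related Background

Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on the fixed model parameters, and $n$ is large. We write *w.o.p.* for "with probability at least $1-e^{-c\log^2n}$".

### A.1 Auxiliary Lemmas for the Proof of Theorem 3.2

Let $N_z$ be the projection onto the normal space at $z\in\mathcal M$. Write $V=V_{\eta^*}$ and $\xi=\eta-\eta^*$. Taylor expansion and Assumption 1 give

$$
\Phi_\eta\Phi_{\eta^*}^{-1}z=z+V(z)\xi+O(|\xi|^2),\qquad
\operatorname{dist}(\Phi_\eta\Phi_{\eta^*}^{-1}z,\mathcal M)=|N_zV(z)\xi|+O(|\xi|^2).
\tag{3}
$$

The map $z\mapsto N_zV(z)$ is Lipschitz on $\mathcal M$. By Assumption 2, there is therefore a constant $c_0>0$ such that, whenever $|\xi|\le c_0$, some $z_\xi\in\mathcal M$ satisfies

$$
|N_zV(z)\xi|\ge|\xi|/(2L)\qquad\text{for all }z\in\mathcal M\cap B(z_\xi,c_0).
\tag{4}
$$

Call a design on $\mathcal M$ *regular* if every ball of radius $h$ centered on $\mathcal M$ contains between $c\log^2n$ and $C\log^2n$ of its points.

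**Lemma A.1.** *Suppose that $\mathbf Y'$ and the design $(z_k)$ are regular.*

*(a) The weight $l_k$ vanishes outside $B(z_k,(2\Lambda+6)h)$, and $|l_k|+h|\nabla l_k|\lesssim\log^{-2}n$. If the design points are moved in $\mathbb R^D$ by at most $e\le h/\log n$, these bounds persist and $\nabla l_k$ changes by $O(eh^{-2}\log^{-2}n)$.*

*(b) Let $0\le t\le\beta$ and $\|F\|_{C^t}\le1$, and put $E=F-\mathsf SF$. For $z,z'\in\mathcal M$ with $|z-z'|\le h$,*
$$|E(z)|\lesssim h^t,\qquad |E(z)-E(z')|\lesssim h^t(|z-z'|/h)^{\min(t,1)}.$$
*In particular, $R$ satisfies these bounds with $t=\beta$.*

*(c) If $z\in\mathcal M$, $|\Delta|\le3h$ and $z+\Delta\in\mathcal U$, then*
$$R(z+\Delta)=R(z)+N_z\Delta+O(h|\Delta|).$$

*Proof.* The centers are $h$-separated and $2h$-dense in $\mathcal M$. Hence $\mathcal U$ contains the $h$-neighborhood of $\mathcal M$, the $\chi_a$ have bounded overlap, and $|\nabla\chi_a|\lesssim1/h$.

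The tangent projection at $c_a$ has objective $O(h^4)$ in the definition of $P_a$. So $I-P_a$ maps the tangential component of each relevant $c_{a'}-c_a$ to a vector of length $O(h^2)$. The property of $\Lambda$, applied to linear functions, gives $\|(I-P_a)(I-N_{c_a})\|\lesssim h$. The ranks agree, so $P_a=I-N_{c_a}+O(h)$. Near $c_a$, the manifold is thus a graph over the range of $P_a$, with bounded $C^\beta$ norm and slope $O(h)$ within distance $O(h)$.

(a) Consider a polynomial of degree $<\beta$ with maximum modulus one on $B(0,\Lambda/2)$. By the choice of $\Lambda$ and regularity, its modulus is at least $1/2$ at $c\log^2n$ design points of weight one. The Gram matrix of each local fit, divided by $\log^2n$, therefore has eigenvalues bounded above and below. Moving the design changes this matrix, the weights and the rescaled monomials by $O(e/h)$. The claims follow from the least-squares formula.

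(b) Let $F_a$ be the Taylor polynomial of degree $<t$ of $F$ in these graph coordinates, with $F_a=0$ if $t=0$. On $\mathcal M\cap B(c_a,Ch)$, the remainder $F-F_a$ satisfies both bounds. The fit reproduces $F_a$, so $p_a-F_a$ has rescaled coefficients $O(h^t)$ and satisfies them too. Now sum $E=\sum_a\chi_a(F-p_a)$.

(c) For $F=\mathrm{id}$, the same comparison and the slope bound give $Dp_a=P_a+O(h)$ on $B(c_a,Ch)$. Thus $R_a=\mathrm{id}-p_a$ satisfies
$$R_a(z+\Delta)=R_a(z)+N_z\Delta+O(h|\Delta|),\qquad |R_a(z)|\lesssim h^\beta.$$
Average with weights $\chi_a(z+\Delta)$. Replacing these weights by $\chi_a(z)$ in the first term costs $O(h^{\beta-1}|\Delta|)=O(h|\Delta|)$. ∎

Write $z_k=z_k(\eta^*)$. Step 3 uses at most $m/4$ points of $\mathbf X$ on average, so w.o.p. it does not exhaust them. Extending $\mathbf X$ to an infinite sample for the analysis, the pairs $(z_k,A_k)$ are i.i.d. and independent of the first halves of the data. The density of $z_k$ lies in $[1/L,L]$. Given $(z_k)$, the labels are independent with means $\pi(z_k)$, where

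$$
\pi=\frac{q\mu}{q\mu+(1-q)\nu}\asymp q .
$$

For finite $s$, Assumption 3 gives an extension with $\|\pi\|_{C^s}\lesssim q$. Set

$$
J=mn\ell^d,\qquad \mathcal I=\{(i,j):i\ne j,\ |z_i-z_j|\le3\ell\},\qquad
\bar A_i=\frac1{\log^2n}\sum_{k:\,|z_k-z_i|\le(2\Lambda+8)h}A_k .
$$

Our choice of $\rho$ ensures $J\ge\log^6n$ and $\ell\ge h^\beta\log^2n$.

**Lemma A.2.** *The following hold w.o.p.*

*(a) $\mathbf Y'$ and $(z_k)$ are regular, and $\{\Phi_{\eta^*}x_i\}_{i\le m/2}$ is $(\log^2n/m)^{1/d}$-dense in $\mathcal M$.*

*(b) $|\mathcal I|\lesssim n^2\ell^d\asymp J/q$, and $\sum_{(i,j)\in\mathcal I}(A_i+A_j+\bar A_i)\lesssim J$.*

*(c) For each $z\in\mathcal M$, at least $cJ$ pairs satisfy $A_i=0$, $A_j=1$, $|z_i-z_j|\le\ell/2$ and $z_i\in B(z,c_0)$.*

*Proof.* Small balls of radius $r$ centered on $\mathcal M$ have probability comparable to $r^d$. Chernoff's inequality and a covering argument give (a).

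For (b), count the indices $i<j$ with $|z_i-z_j|\le3\ell$, and truncate the count at $C\log^2n$. Its conditional mean given the past is $O(n\ell^d)$. Chernoff's inequality for adapted sequences bounds the sum over $j$ by $Cn^2\ell^d$ w.o.p. On a regular design the truncation has no effect.

Given such a design, the second sum in (b) has the form $\sum_kd_kA_k$, with $0\le d_k\lesssim\log^2n$ and $\sum_kd_k\lesssim|\mathcal I|$. Its mean is $O(J)$, so it exceeds $CJ$ with probability at most $e^{-cJ/\log^2n}$.

For (c), it suffices to treat boundedly many balls of radius $c_0/2$. Condition on the first half of the pooled sample. W.o.p. it is regular and has $cn$ points with label zero in each ball. Each remaining index $j$ then contributes an independent number of admissible pairs. This number is at most $C\log^2n$ and has mean at least $cqn\ell^d$. Chernoff's inequality finishes the proof. ∎

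### A.2 Proof of Theorem 3.2

We intersect all events below with the event of Lemma A.2.

*The coarse estimate.* Choose $\tilde\eta\in H_n$ within $n^{-\beta-1}$ of $\eta^*$. By Lemma A.1(b,c), its objective in Step 2 is $O(h^\beta)$, so the same holds for $\eta_0$. Applying Lemma A.1(c) at a nearest point of $\mathcal M$ gives
$$|R(w)|\ge\tfrac12\operatorname{dist}(w,\mathcal M)-Ch^\beta\qquad(w\in\mathcal U).$$
Hence $\operatorname{dist}(\Phi_{\eta_0}x_i,\mathcal M)\lesssim h^\beta$ for $i\le m/2$. Lemma A.2(a) and Assumption 2 now give $\xi_0:=\eta_0-\eta^*=o(1)$. One of the points $\Phi_{\eta^*}x_i$, $i\le m/2$, lies in the ball in (4). By (3), $|\xi_0|\lesssim h^\beta+|\xi_0|^2$, and so

$$
|\eta_0-\eta^*|\lesssim h^\beta .
\tag{5}
$$

*Linearizing $\Psi$.* Let $|\xi|\le2h^\beta\log n$, so that $|\xi|=o(\ell)$. Only pairs in $\mathcal I$ contribute to $\Psi(\eta)$ or $\Psi(\eta^*)$. Terms with $A_i=A_j=0$ do not depend on $\eta$, and there are $O(J)$ other terms.

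Write each term as $B_{ij}(\eta)D_{ij}(\eta)$, where $D_{ij}$ is the difference of residuals and $B_{ij}$ is the product of the other factors. Let $\varphi_{ij}(\eta)$ be its kernel factor. Lemma A.1(a) gives $|\nabla\hat\pi|\lesssim1/h$. With (5) and $h\le\rho$, this yields

$$
B_{ij}(\eta)=\varphi_{ij}(\eta)(A_j-A_i)V(z_i)^\top+O(\rho),\qquad
B_{ij}(\eta)-B_{ij}(\eta^*)=O(|\xi|/\ell).
$$

By (3) and Lemma A.1(b,c),

$$
D_{ij}(\eta^*)=O(\ell h^{\beta-1}),\qquad
D_{ij}(\eta)-D_{ij}(\eta^*)=(A_j-A_i)N_{z_i}V(z_i)\xi+O(h|\xi|).
$$

Consequently,

$$
\Psi(\eta)-\Psi(\eta^*)=\frac1J\sum_{(i,j)\in\mathcal I}\varphi_{ij}(\eta)(A_j-A_i)^2\,V(z_i)^\top N_{z_i}V(z_i)\,\xi+O(\rho|\xi|).
$$

Each matrix in the sum is positive semidefinite. The pairs in Lemma A.2(c) have $\varphi_{ij}(\eta)=1$. By (4), the inner product of the right side with $\xi$ is therefore at least $(c-C\rho)|\xi|^2$. Together with Lemma A.2(b), this proves

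$$
|\Psi(\eta)-\Psi(\eta^*)|\asymp|\eta-\eta^*| .
\tag{6}
$$

*Bounding $\Psi(\eta^*)$.* Assume first that $s<\infty$. Write
$$\Psi(\eta^*)=\frac1J\sum_{(i,j)\in\mathcal I}F_{ij}(\zeta_j-\zeta_i),\qquad|F_{ij}|\lesssim h^\beta\rho .$$
The vectors $F_{ij}$ depend only on $(z_k)$ and the first halves of the data. Set them to zero outside $\mathcal I$.

Let $\pi^\circ=\sum_kl_kA_k$ be the smoother computed at the true design $(z_k)$. By (5) and Lemma A.1(a), $|\nabla(\hat\pi-\pi^\circ)|\lesssim\bar A_ih^{\beta-2}$ on $B(z_i,3\ell)$. By Lemma A.2(b), replacing $\hat\pi$ by $\pi^\circ$ changes $\Psi(\eta^*)$ by at most
$$Ch^\beta\rho\cdot\ell h^{\beta-2}\le Ch^{\beta+s}\rho^{1+\bar s},$$
where we used $s\le\beta-1$.

After this replacement, the statistic equals $J^{-1}\sum_kb_kA_k$, where
$$a_k=\sum_i(F_{ik}-F_{ki}),\qquad b_k=a_k-\sum_ja_jl_k(z_j).$$
The matrix $(l_k(z_j))$ has bounded absolute row and column sums. Hence
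$$\max_k|b_k|\lesssim h^\beta\rho\log^2n,\qquad\sum_k|b_k|\lesssim h^\beta\rho\,J/q .$$

These bounds do not involve the labels, so we condition on $(z_k)$ and the first halves. With $E=\pi-\mathsf S\pi$, Lemma A.1(b) bounds the conditional mean by
$$\Big|\frac1J\sum_{\mathcal I}F_{ij}\big(E(z_j)-E(z_i)\big)\Big|\lesssim\frac{|\mathcal I|}J\,h^\beta\rho\cdot qh^s\rho^{\bar s}\lesssim h^{\beta+s}\rho^{1+\bar s}.$$
Each coordinate of $\sum_kb_kA_k$ has conditional variance $O((h^\beta\rho)^2J\log^2n)$. Bernstein's inequality gives, w.o.p.,

$$
|\Psi(\eta^*)|\lesssim h^{\beta+s}\rho^{1+\bar s}+h^\beta\rho\,J^{-1/2}\log^2n .
\tag{7}
$$

For $s=\infty$ we have $\hat\pi=\pi=q$. The same argument applies with $b_k=a_k$ and mean zero, so only the second term remains.

*Conclusion.* Up to powers of $\log n$, we have $h=n^{-1/d}$, $\rho=1/T$ and $J=mT^{-d}$. By (2), the right side of (7) is at most $r_s\log^Cn$. The point $\tilde\eta$ is eligible in Step 5, so (6) gives
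$$|\hat\eta-\eta^*|\lesssim|\Psi(\tilde\eta)|+|\Psi(\eta^*)|\lesssim|\Psi(\eta^*)|+n^{-\beta-1}.$$
Finally, $n^{-\beta-1}\le r_s$ and $\Phi_\eta$ is Lipschitz in $\eta$ on bounded sets. ∎

### A.3 Auxiliary Definitions and Lemmas for Theorems 3.3 and 3.4

We perturb $\mathcal M_0$ by small Gaussian bumps. Under one hypothesis, $\mathbf X$ is shifted. Under the other it is not, but the sampling densities are correlated with the bumps so as to imitate the shift. We first construct this imitation in a single rescaled cell.

Fix $\delta\in(0,1/2)$ and an integer $K\ge2/\delta$. Constants may now depend on both. Put
$$\kappa=n^{-\delta},\qquad b=(\kappa/n)^{1/d},\qquad Q=(-2,2)^D.$$
Choose a smooth $\chi\ge0$ supported in $(-1,1)^D$ whose integer translates sum to one. Choose a smooth $\tilde\chi:Q\to[0,1]$ with compact support and equal to one on $\operatorname{supp}\chi$. Identify polynomials of degree $<K$ on $\mathbb R^D$ with their coefficient vectors. Let $\mathsf N_g$ be the Gaussian law on this space with mean $g$ and identity covariance.

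A *configuration* $\omega$ is a finite set of points $(x_i,A_i)\in Q\times\{0,1\}$ with distinct locations. For a function $f$ on $Q\times\{0,1\}$, write $f(\omega)=\prod_if(x_i,A_i)$. For finite $s$, an *elementary factor* is a continuous function

$$
f(x,A)=(1+a(x))\big(1+A\tilde\chi(x)w(x)\big),\qquad\|a\|_\infty\le\frac1{\log n},\quad\|w\|_{C^s(Q)}\le\frac{b^s}{\log n}.
$$

Let $\mathcal F_k$ be the set of products of at most $k$ elementary factors. For a complex measure $\sigma$ on $\mathcal F_k$, set $\hat\sigma(\omega)=\int f(\omega)\,\sigma(df)$.

We say that a function of $\omega$ has *cost* $B$ if, for $|\omega|\le K$, it equals $\hat\sigma(\omega)$ for some $\sigma$ on $\mathcal F_C$ with total variation at most $B\log^Cn$. Costs add under sums and integrals. They multiply under products of boundedly many functions, because convolution with respect to pointwise multiplication of factors satisfies $\widehat{\sigma*\sigma'}=\hat\sigma\hat\sigma'$. A real function can be represented by a real signed measure.

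For $|\omega|\le K$, define

$$
p_i(z)=\prod_{j\ne i}\Big(1+\frac{\langle z-x_i,x_i-x_j\rangle}{|x_i-x_j|^2}\Big),\qquad T_i=\prod_{j\ne i}|x_i-x_j|^{-1}.
$$

Then $p_i(x_j)=\mathbf 1\{i=j\}$, and the coefficient norm satisfies $|p_i|\lesssim T_i$.

**Lemma A.3.** *Every fixed function of $|\omega|$ has cost $1$. For $1\le T\le n$, there are weights $\vartheta_i(\omega)\in[0,1]$, equal to one when $T_i\le2^{-K}T$, such that every coefficient of*
$$g'_\omega=\sum_iA_i\tilde\chi(x_i)\,\vartheta_i(\omega)\,p_i$$
*has cost $b^{-s}T^{1+\bar s}$.*

*Proof. Step 1: basic statistics.* Let $a$ be real and continuous with $|a|\le1$. The sum $\sum_ia(x_i)$ is the derivative at zero of $t\mapsto\prod_i(1+ta(x_i))$, a polynomial of degree at most $K$. It is thus a combination of the values at $K+1$ equally spaced points of $[0,1/\log n]$, with weights $O(\log n)$. So it has cost $1$. In the same way, $\sum_iA_i\tilde\chi(x_i)w(x_i)$ has cost $b^{-s}$ when $w$ is continuous and $\|w\|_{C^s}\le1$. Complex $a,w$ are split into real and imaginary parts.

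A function of $|\omega|\in\{0,\dots,K\}$ is a polynomial in $\sum_i1$, so it has cost $1$. By inclusion–exclusion,

$$
\sum_{i_1,\dots,i_k\text{ distinct}}a_1(x_{i_1})\cdots a_k(x_{i_k})
\tag{8}
$$

is a polynomial in sums of products of the $a_j$. It also has cost $1$ when all $|a_j|\le1$.

*Step 2: dyadic decomposition.* Take a smooth $\psi\ge0$ supported in $\{1/2\le|x|\le2\}$ with $\sum_{r\in2^{\mathbb Z}}\psi(x/r)=1$ for $x\neq0$. Define
$$\vartheta_i=\sum_{(r_j):\ \prod_jr_j\ge1/T}\ \prod_{j\ne i}\psi\Big(\frac{x_i-x_j}{r_j}\Big).$$
These weights have the stated properties. Only scales $c/T\le r_j\le C$ occur, so there are $O(\log^Kn)$ tuples of scales.

*Step 3: separating the variables.* By Step 1 we may fix $|\omega|=k$. The case $k\le1$ is immediate from Step 1. Otherwise fix an ordering, with $i=1$, and a tuple of scales. Define

$$
w(y)=\begin{cases}\varphi\big(4(y-x_1)/\min_jr_j\big),&s<1,\\ p_1(y),&s\ge1.\end{cases}
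$$

Wherever the product of cutoffs is nonzero, $w(x_j)=\mathbf 1\{j=1\}$. Therefore

$$
A_1\tilde\chi(x_1)=\sum_jA_j\tilde\chi(x_j)w(x_j).
\tag{9}
$$

We claim that each coefficient in $z$ of $p_1(z)\,w(y)\prod_{j\ge2}\psi((x_1-x_j)/r_j)$ is an integral of products
$$a_1(x_1)\cdots a_k(x_k)\,w'(y),\qquad|a_j|\le1,\quad\|w'\|_{C^s}\le1,$$
against a measure of total variation $O(T^{1+\bar s})$.

To see this, expand the linear factors of $p_1$. This produces monomials in $z$ and $x_1$, multiplied for each $j$ by $O(1/r_j)$ times one of finitely many smooth, compactly supported functions of $(x_1-x_j)/r_j$. Fourier inversion separates $x_1$ from $x_j$ in each such function, with bounded total weight. The resulting weight is $O(\prod_jr_j^{-1})=O(T)$.

If $s\ge1$, expand $p_1(y)$ at the same time. This replaces $1/r_j$ by $1/r_j^2$ and adds monomials in $y$, giving $O(T^2)$. If $s<1$, use Fourier inversion for $w$ and the bound $\|e^{i\langle\varpi,\cdot\rangle}\|_{C^s}\lesssim(1+|\varpi|)^s$. The extra weight is $O((\min_jr_j)^{-s})=O(T^s)$. This proves the claim.

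Now use (9), sum over all orderings and scales, and divide by $(k-1)!$. Each coefficient of $g'_\omega$ becomes an integral of statistics (8) multiplied by $\sum_jA_j\tilde\chi(x_j)w'(x_j)$. Step 1 gives the stated cost. ∎

The next lemma turns such a representation into probability laws.

**Lemma A.4.** *Let $g'_\omega$ be any function with values in the polynomials of degree $<K$, with $g'_\varnothing=0$ and with coefficients of cost $B$. Let $0<\tau\le\kappa^2/B$. There are laws $\Pi_0,\Pi_1$ for a polynomial $u$ and a positive function $f$ such that:*

*(a) Under both laws, $u\sim\mathsf N_0$, and for every $k$ we have $f\in\mathcal F_{Ck}$ except with probability at most $2\kappa^k$.*

*(b) Under $\Pi_1$, $f$ is independent of $u$, and $f\equiv1$ with probability at least $1-\kappa$.*

*(c) For $|\omega|\le K$, up to total variation $O(e^{-c\log^2n})$,*
$$\mathbb E_{\Pi_0}\big[f(\omega)\,\mathbf 1\{u\in\cdot\}\big]=\mathbb E_{\Pi_1}[f(\omega)]\ \mathsf N_{\tau g'_\omega}(\cdot).$$

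*If $g'=0$, these properties hold for every $\tau$ with $f\equiv1$.*

*Proof.* The last statement is clear. Otherwise, let the real signed measures $\sigma_r$ represent the coefficients of $g'$. Let $B'\lesssim B\log^Cn$ be the mass of $\sum_r|\sigma_r|$, and put

$$
\lambda=\frac1{B'}\sum_r|\sigma_r|,\qquad\mathsf Q=(1-\kappa)\sum_{k\ge0}\kappa^k\lambda^{*k}.
$$

These are probability measures, and $\lambda*\mathsf Q\le\mathsf Q/\kappa$. For $|u|\le\log n$, define

$$
\Xi_u=\tau\sum_ru_r\sigma_r-\frac{\tau^2}2\sum_r\sigma_r*\sigma_r,\qquad
\mathsf Q_u=\mathsf Q*\sum_{k\ge0}\frac{\Xi_u^{*k}}{k!}.
$$

We have $|\Xi_u|*\mathsf Q\le\epsilon_n\mathsf Q$, where
$$\epsilon_n=(\tau B'/\kappa)\log n+(\tau B'/\kappa)^2=o(1).$$
Hence $|\mathsf Q_u-\mathsf Q|\le(e^{\epsilon_n}-1)\mathsf Q$, so $0\le\mathsf Q_u\le2\mathsf Q$. Multiplicativity of the transform gives

$$
\hat{\mathsf Q}_u(\omega)=\hat{\mathsf Q}(\omega)\exp\Big(\tau\langle u,g'_\omega\rangle-\frac{\tau^2}2|g'_\omega|^2\Big)
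=\hat{\mathsf Q}(\omega)\,\frac{d\mathsf N_{\tau g'_\omega}}{d\mathsf N_0}(u).
\tag{10}
$$

All series converge absolutely, because $f(\omega)=1+o(1)$ on the support of $\lambda$. For the same reason $\hat{\mathsf Q}(\omega)=1+o(1)$. Taking $\omega=\varnothing$ shows that $\mathsf Q_u$ has mass one.

For $|u|>\log n$, set $\mathsf Q_u=\mathsf Q$. Take $\Pi_0=\mathsf N_0(du)\,\mathsf Q_u(df)$ and $\Pi_1=\mathsf N_0\otimes\mathsf Q$. Parts (a) and (b) follow from the construction. Since $\tau|g'_\omega|\lesssim\tau B'=o(1)$, the region $|u|>\log n$ has mass $O(e^{-c\log^2n})$ under both Gaussians in (10). This gives (c). ∎

We next compare the observations in one cell. Let $\mathfrak m$ be a nonatomic measure on $Q\times\{0,1\}$ of mass $O(\kappa)$. For $j=0,1$, draw $(u,f)\sim\Pi_j$ and then a Poisson process with intensity $f\mathfrak m$. Attach to each point $(x,A)$ the mark $\chi(x)(u(x)+j\tau A)$. Let $P_j$ be the law of the marked process.

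**Lemma A.5.** *For $|\omega|\le K$, let $g_\omega$ be polynomials of degree $<K$ satisfying $\chi(x_i)g_\omega(x_i)=\chi(x_i)A_i$ for all $i$. The squared Hellinger distance satisfies*
$$
\mathsf H^2(P_0,P_1)\lesssim\kappa^{K+1}+\mathcal D(\mathfrak m),\qquad
\mathcal D(\mathfrak m):=\sum_{k=1}^K\int\min\{1,\tau^2|g_\omega-g'_\omega|^2\}\,\mathfrak m^k(d\omega).
$$

*Proof.* Let $W=\int f\,d\mathfrak m$. Lemma A.4(a) gives $\mathbb EW^{K+1}\lesssim\kappa^{K+1}$ under both priors. On configurations of size $k$, the law $P_j$ is
$$\frac{\mathfrak m^k(d\omega)}{k!}\ \mathbb E_{\Pi_j}\big[e^{-W}f(\omega)\mathbf 1\{\text{marks}\in\cdot\}\big].$$
Discard $k>K$, and replace $e^{-W}$ by its Taylor polynomial of degree $K-k$. The total variation error is $O(\mathbb EW^{K+1})$.

Let $O_\omega$ denote pushforward by $u\mapsto(\chi(x_i)u(x_i))_i$. Under $P_1$, the marks have conditional law $G_\omega=O_\omega\mathsf N_{\tau g_\omega}$. By the interpolation property, $G_\omega$ also equals $O_\omega\mathsf N_{\tau g_{\omega\cup\omega'}}$ whenever $|\omega\cup\omega'|\le K$.

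Lemma A.4(c) now gives $P_0-P_1=\Delta+\Delta'$, where $\|\Delta'\|_{\rm TV}\lesssim\kappa^{K+1}$ and, on configurations of size $k\le K$,

$$
\Delta=\frac{\mathfrak m^k(d\omega)}{k!}\sum_{l=0}^{K-k}\frac{(-1)^l}{l!}\int\mathbb E_{\Pi_1}[f(\omega\cup\omega')]\,\big(O_\omega\mathsf N_{\tau g'_{\omega\cup\omega'}}-G_\omega\big)\,\mathfrak m^l(d\omega').
\tag{11}
$$

On the same configurations, Lemma A.4(a,b) shows that $P_1$ is comparable to $G_\omega\,\mathfrak m^k(d\omega)/k!$.

The function $\Omega(t)=t^2/(1+|t|)$ is even, convex and 1-Lipschitz. It satisfies $\Omega(Ct)\le C^2\Omega(t)$ for $C\ge1$, and $(\sqrt{1+t}-1)^2\le2\Omega(t)$ for $t\ge-1$. Therefore
$$\mathsf H^2(P_0,P_1)\lesssim\int\Omega(d\Delta/dP_1)\,dP_1+\|\Delta'\|_{\rm TV}.$$

The signed mixture over $(l,\omega')$ in (11) has bounded total weight. Jensen's inequality thus moves $\Omega$ inside this mixture, at the cost of a constant. Conditional Jensen's inequality then removes $O_\omega$. It remains to apply
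$$\int\Omega\Big(\frac{d\mathsf N_{a'}}{d\mathsf N_a}-1\Big)d\mathsf N_a\le\min\{2,e^{|a-a'|^2}-1\}\lesssim\min\{1,|a-a'|^2\}$$
with $a=\tau g_{\omega\cup\omega'}$ and $a'=\tau g'_{\omega\cup\omega'}$, and to sum over $k+l\le K$. ∎

We now assemble the cells. Let $\mu_0$ be the uniform probability measure on $\mathcal M_0$. There are $O(b^{-d})=O(n/\kappa)$ cubes $b(c+Q)$, $c\in\mathbb Z^D$, that meet $\mathcal M_0$. Under hypothesis $j$, give them independent parameters $(u_c,f_c)\sim\Pi_j$, and extend $f_c$ by one outside $Q$. With $\alpha=b^\beta/\log^2n$, put

$$
U(x)=\alpha\sum_c(\chi u_c)(x/b-c),\qquad \bar f(x,A)=\prod_cf_c(x/b-c,A).
$$

Let $\mathcal G$ be the event that $|u_c|\le\log n$ and $f_c\in\mathcal F_{C(K+1)}$ for all $c$. By Lemma A.4(a), it fails with probability $O(n\kappa^K)$. The cubes have bounded overlap, so on $\mathcal G$,

$$
\|U\|_{C^\beta}=o(1),\qquad\|\bar f-1\|_\infty=o(1),\qquad\big\|\log\big(\bar f(\cdot,1)/\bar f(\cdot,0)\big)\big\|_{C^s}=o(1).
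\tag{12}
$$

For given $n_0,n_1\le n$, let $\mathbb P_j$ be the mixture law of a Poisson process with intensity $2n_A\bar f(x,A)\mu_0(dx)$ and marks $U(x)+j\alpha\tau A$.

**Lemma A.6.** *We have*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\lesssim n\kappa^K+\frac n\kappa\sup_{\mathfrak m}\mathcal D(\mathfrak m),$$
*where the supremum is over measures satisfying*

$$
\mathfrak m(B(x,r)\times\{0,1\})\le C\kappa r^d\quad\text{for all }x,r,\qquad\mathfrak m(Q\times\{1\})\le C\kappa n_1/n .
\tag{13}
$$

*Proof.* Color the cubes by $c$ modulo $4$, so that cubes of one color are disjoint. Switch the $4^D$ colors from hypothesis $0$ to hypothesis $1$ one at a time. At an intermediate stage, cube $c$ has an index $j_c\in\{0,1\}$ and prior $\Pi_{j_c}$, and the mark is
$$\alpha\sum_c\chi(x/b-c)\big(u_c(x/b-c)+j_c\tau A\big).$$
The translates of $\chi$ sum to one, so the first and last laws are $\mathbb P_0$ and $\mathbb P_1$.

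To compare consecutive stages, condition on the parameters of all other colors, which have the same law at both stages. They satisfy the conditions defining $\mathcal G$ except with probability $O(n\kappa^K)$. Subtract their contributions from the marks and rescale.

The processes in the cubes of the current color are then independent, with laws $P_0$ at one stage and $P_1$ at the next. Their reference measures include the factors from the other colors and satisfy (13), since $nb^d=\kappa$. The process outside these cubes is independent of them and has the same law at both stages. Apply Lemma A.5 and subadditivity of squared Hellinger distance, and then the triangle inequality for total variation over the colors. ∎

### A.4 Proof of Theorem 3.3

Take $n_0=n$, $n_1=m$ and $g_\omega=\sum_iA_i\tilde\chi(x_i)p_i$. For fixed $0<t<d$, condition (13) gives $\sup_y\int|x-y|^{-t}\,d\mathfrak m\lesssim\kappa$. Integrating first over the points other than $x_i$, we obtain

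$$
\int A_iT_i^t\,d\mathfrak m^k\lesssim\kappa m/n .
\tag{14}
$$

*Case 1: $d\ge3$ and $T>1$.* Here $s$ is finite. Use $g'$ from Lemma A.3, with $\tau=\kappa^2b^sT^{-1-\bar s}$. Then
$$|g_\omega-g'_\omega|\lesssim\sum_iA_iT_i\mathbf 1\{T_i>2^{-K}T\}.$$
Apply (14) with $t=d-\delta>2$. Since $T^{d+2\bar s}=mn^{-2s/d}$,
$$\frac n\kappa\,\mathcal D(\mathfrak m)\lesssim m\tau^2T^{2-d+\delta}\le\kappa^4T^\delta\le\kappa^3 .$$

*Case 2: $d\le2$ or $T=1$.* Use $g'=0$ and $f\equiv1$. Put $t=\min(d,2)-\delta$ and $\tau=(\kappa/m)^{1/t}$. The inequality $\min(1,x^2)\le|x|^t$ and (14) give
$$\frac n\kappa\,\mathcal D(\mathfrak m)\lesssim m\tau^t=\kappa .$$

In both cases Lemma A.6 gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$. By (1) and (2), $\alpha\tau\ge n^{-C_1\delta}r_s$ for large $n$, where $C_1$ does not depend on $\delta$.

*Reduction to alignment.* Send each marked point to
$$x+(U(x)+j\alpha\tau A)v .$$
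This map uses only the location and the mark. Choose at random $m$ points with label one and $n$ points with label zero. On $\mathcal G$, there are enough points except with probability $O(e^{-cm})$. Given the parameters, this produces independent i.i.d. samples $\mathbf X,\mathbf Y$ from the alignment model, with
$$\mathcal M=(\mathrm{id}+Uv)(\mathcal M_0),\qquad\eta^*=\eta^\circ-j\alpha\tau\eta' .$$

*Membership in $\mathcal P_s$.* On $\mathcal G$, the map $\mathrm{id}+Uv$ is a diffeomorphism within $o(1)$ of the identity in $C^\beta$. By (12), both densities equal $(1+o(1))/\mathrm{vol}(\mathcal M_0)$. So Assumption 1 holds for large $L$. Assumption 3 follows from (12) after composition with the inverse diffeomorphism. In Case 2 we have $\mu=\nu$.

For Assumption 2, recall that $\eta^\circ$ is interior. By (3), $\sup_{z\in\mathcal M_0}|N_zV_{\eta^\circ}(z)\xi|\ge c|\xi|$ for every $\xi$. This inequality persists, with $c/2$, under our perturbation of $\mathcal M_0$ and $\eta^\circ$. By (3) again, Assumption 2 holds for $|\eta-\eta^*|$ below a fixed constant. For the remaining $\eta$ it follows because the perturbation changes its left side by $o(1)$, uniformly.

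*Conclusion.* Every test between the two hypotheses has error probabilities summing to at least $1-o(1)$. An estimator defines a test by choosing the nearer value of $\eta^*$. Since $\mathcal G$ has probability $1-o(1)$, the estimator errs by at least $\alpha\tau|\eta'|/2$ with probability at least $\frac12-o(1)$ at some member of $\mathcal P_s$. Choose $\delta<\epsilon/C_1$. The statement about expected error follows from this bound, Theorem 3.2 and compactness of $H$. ∎

### A.5 Proof of Theorem 3.4

Apply Appendix A.3 to $\mathbf X$ alone: replace $n$ there by $m$, and take $s=0$, $n_0=0$ and $n_1=m$. Almost surely all labels equal one. We may therefore take both $g_\omega$ and $g'_\omega$ to be the constant polynomial $\mathbf 1\{\omega\ne\varnothing\}$. It has cost $1$ by Lemma A.3, so $\tau=\kappa^2$ is allowed, and $\mathcal D=0$.

By Lemma A.6 and the reduction in Appendix A.4, the two marginal laws of $\mathbf X$ are within $O((m\kappa^K)^{1/2})$ in total variation. Under both hypotheses, draw $\mathbf Y$ from the image of $\mu_0$ under $\mathrm{id}+Uv$, independently of $\mathbf X$ given the parameters. By Lemma A.4(a), $U$ has the same law under both hypotheses, and hence so does $\mathbf Y$.

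Since $F$ and $G$ are bounded, the two expectations of $F(\mathbf Y)-G(\mathbf X)$ differ by $O((m\kappa^K)^{1/2})$. The true translations differ by $\alpha\tau$. The parameters belong to $\mathcal P_0$ except with probability $O(m\kappa^K)$. Therefore
$$\alpha\tau\le2\sup_{\mathcal P_0}\mathbb E|F(\mathbf Y)-G(\mathbf X)-\eta^*|+C(m\kappa^K)^{1/2}.$$
Here $\alpha\tau=m^{-\beta/d-\delta(2+\beta/d)}/\log^2m$. Choose $\delta$ with $\delta(2+\beta/d)<\epsilon$, and then choose $K$ so large that the last term is $o(\alpha\tau)$. ∎

### A.6 Proof of Corollary 3.5

Let $r'=r_s\log^Cn=o(h)$ be the bound in Theorem 3.2, and let $z=\Phi_{\eta^*}x_i$. W.o.p. the $k+1$ nearest points of $\mathbf Y$ lie within $h$ of $z$. Moving $z$ by at most $r'$ can change its neighbor set only if two points of $\mathbf Y\cap B(z,h)$ have distances to $z$ that differ by at most $2r'$.

In graph coordinates, a shell around $z$ of radius at most $h$ and width $4r'$ has volume $O(h^{d-1}r')$. Since $z$ is independent of $\mathbf Y$, a union bound over pairs gives probability
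$$O(n^2h^{2d-1}r')=O(n^{1/d}r'\log^4n).$$
For the neighbors of $y_j$, the same argument applies with $m$ points and radius $(\log^2n/m)^{1/d}$.

Finally, $r_s\le r_0$. A union bound over all observations gives $n^{1-(\beta-1)/d}m^{-1/d}\log^Cn$, which tends to zero when $\beta\ge d+1$. ∎
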